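# Learning Unrestricted Deterministic Regular Expressions with Counting from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content models in XML Schema rest on deterministic regular expressions with counting. Existing inference algorithms handle restricted subclasses, and learning an equivalent automaton can take exponential time. We show that the whole class is learnable in polynomial time from membership and equivalence queries, on words up to any given length. For a target with at most n nodes and a length bound ℓ, our algorithm finds a hypothesis that agrees with the target on all words of length at most ℓ, in time polynomial in n and ℓ. Equivalence queries refer to these words only, and hypotheses are conjunctive grammars rather than expressions. The alphabet, the repetition of symbols, and the size, nesting and ambiguity of counters are all unrestricted. We also show that, without membership queries, even restricted single-occurrence expressions with counting are as hard to PAC learn as DNF formulas.

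**Keywords:** Schema inference · Regular expressions · Counting · Query learning

## 1 Introduction

An XML Schema describes the children of an element by a regular expression with numerical occurrence constraints. The expression must be deterministic: each input letter must match one position without lookahead [6,13]. When a schema is unavailable, these expressions have to be recovered from valid documents or from the behaviour of a validator.

Positive examples alone identify neither the regular languages [11] nor the deterministic expressions [4]. Research has therefore concentrated on subclasses. Bex et al. [5] and Freydenberger and Kötzing [9] learn expressions in which each letter occurs once. Wang and Chen add counting in their classes ECsore [17] and RCsore [18], which keep the single-occurrence condition and forbid certain nestings. This paper asks whether the restrictions are still needed when the learner may query a validator.

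Angluin's algorithm [1] learns a regular language in time polynomial in the size of its minimal DFA. With nested counters, this size is exponential even on short words (Sect. 4). Polynomial query algorithms are known for some models that are more succinct than DFAs: simple deterministic grammars [12], congruential grammars [7] and, with shortest counterexamples, deterministic one-counter automata [14]. On the other hand, arbitrary regular expressions are hard to learn with queries, under cryptographic assumptions [3]. We know of no earlier polynomial algorithm for deterministic expressions with counting. The difficulty is that determinism fixes the position of each letter but not the values of the counters [10]. A word can have many parses, and an inner bound may only become visible when all the counters around it are full.

The contributions of this paper are the following.

- We learn every deterministic expression with counting exactly on the words of length at most ℓ, using membership and equivalence queries, in time polynomial in ℓ and the number of nodes (Theorem 1). The hypotheses are conjunctive grammars [15].
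- We deduce that the class is PAC learnable with membership queries (Corollary 1).
- We show that PAC learning RCsores without membership queries is as hard as learning DNF (Theorem 2).

Several ideas come from earlier work. Generating many rules and blaming one for each error follows Shapiro [16] and Ishizaka [12]. The use of a shortest completing suffix also follows [12], and separating suffixes follow [1]. Our analysis of exact counters is inspired by the flexible iterations of Kilpeläinen and Tuhkanen [13]. The main new steps are moving counter values from a left context into a suffix (Lemma 9) and finding a letter that leaves a hidden subexpression (Lemma 12).

Section 2 develops the necessary facts about expressions. Section 3 gives the algorithm and its analysis. Section 4 discusses the assumptions, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Regular Expressions with Counting

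Expressions are built from letters and ε by union, concatenation and *counters* t^[m,m′], where 0 ≤ m ≤ m′ ≤ ∞, m is finite and m′ ≥ 1. A counter matches between m and m′ words of its *body* t. The operators ?, + and * are special cases.

A *node* is an occurrence of a subexpression, and a *position* is an occurrence of a letter. We write Pos(t) for the positions of a node t and L(t) for its language over positions. The node is *nullable* if ε ∈ L(t). A word over positions is a *marking* of its string of letters. We use the same name for both, and a string belongs to a set of marked words if one of its markings does.

**Definition 1 (Determinism [6,13]).** An expression r is *deterministic* if, whenever xp and xq are prefixes of words of L(r) for distinct positions p and q, these positions carry different letters.

*Example 1.* The expression (a^[2,3] | b)^[2,2] b is deterministic, although a⁵b has two parses. Every single-occurrence expression is deterministic.

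For the analysis, we remove ε-leaves from the target r and set the lower bound of every counter with a nullable body to 0. We then replace r by (⊢·r)·⊣, for two new letters, and put L = L(r).

An *iteration* of t in a parse is a nonempty factor derived from one occurrence of t. Replacing it by a word of L(t) gives another word of L; we call this *substitution*. Let Fst(t) be the set of first positions of words of L(t). Let Fol(t) be the set of positions q such that xq is a prefix of a word of L(t) for some nonempty x ∈ L(t).

A node t is *transparent* in e if e is t or an ancestor of t, and every concatenation on the path from e down to t has a nullable other operand. The *capacity* κ(t) is the product of the upper bounds of the counters properly above t in which t is transparent. The node is *repeated* if κ(t) ≥ 2. Its *top* is then the highest of these counters with upper bound at least 2. A top is unrepeated. We use four elementary facts.

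- **(F1)** If t is transparent in e, then Fst(t) ⊆ Fst(e) and Fol(t) ⊆ Fol(e). The second inclusion also holds if some iteration of e ends with an iteration of t.
- **(F2)** If t has top ρ and k ≤ κ(t) is finite, then L(t)^K ⊆ L(ρ) for some K ≥ k.
- **(F3)** Two iterations of an unrepeated node are never adjacent.
- **(F4)** Distinct positions of Fst(t) carry distinct letters. If p directly follows an iteration of t in some parse, and q ∈ Fol(t) carries the same letter, then p = q.

Facts (F1) and (F4) follow by substitution, and (F2) by choosing all repetition numbers large. For (F3), the lowest common ancestor of two adjacent iterations would be a counter, with upper bound at least 2, in which the node is transparent.

### 2.2 Learning Model

The learner is given a bound n on the number of nodes of r and a length bound ℓ ≥ 2. Adding the end markers changes these bounds by constants. A *membership query* asks whether a word, of any length, is in L. An *equivalence query* proposes a hypothesis. The teacher returns an arbitrary word of length at most ℓ on which the hypothesis is wrong, or reports that there is none. Throughout,

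λ = 3ℓ,  B = 3ℓ²,  D = 6ℓB,  Λ = 5ℓn.

### 2.3 Counts and Relaxed Words

The *counts* of a nonempty marked word x are C_t(x) = {k ≥ 1 : x ∈ L(t)^k}. A *run* of t is a maximal factor over Pos(t). We define a set M(t) of nonempty *relaxed words*, which ignores the counters transparent in t.

- For a letter a, M(a) = a⁺. For a counter, M(t) is the set M of its body.
- For a union or concatenation of t₁ and t₂, each run of tᵢ must lie in M(tᵢ) if tᵢ is transparent in t, and in L(tᵢ) otherwise. For a concatenation, the word must also start in t₁ unless t₁ is nullable, and end in t₂ unless t₂ is nullable.

By induction, M(t) contains the nonempty words of L(t)⁺, and its words start in Fst(t). If t is transparent in e, replacing a run of t by any word of M(t) preserves membership in M(e).

**Lemma 1.** Every set C_t(x) is an interval, possibly empty or unbounded. If t is binary and x ∈ M(t), then

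C_t(x) = Σ_b C′(b) − δ,  (1)

closed upwards when t is nullable. Here b ranges over the runs of the operands, and C′(b) is the count set of b if its operand is transparent and {1} otherwise. For a union, δ = 0. For a concatenation, δ is the number of t₁-runs followed by a t₂-run.

*Proof.* In a union, each iteration lies in one run. In a concatenation, each run of a nontransparent operand is a single iteration of that operand. Each passage from t₁ to t₂ joins two operand iterations into one iteration of t. This is forced unless both operands are nullable, and in that case it minimises the count. Empty factors give the upward closure, so (1) holds. For a counter, k is a count exactly when [km,km′] meets the count set of the body. The interval property follows by induction. ∎

**Lemma 2.** If t is repeated, a string has at most one marking that is a prefix of a word of M(t). Moreover, if x ∈ M(t) and xq is such a prefix, then q ∈ Fst(t) ∪ Fol(t).

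*Proof.* For any node t and any nonempty prefix x of a word of M(t), we construct a nonempty w with two properties.

1. If x ∈ M(t), then w ∈ L(t).
2. If xq is a prefix of a word of M(t), then either wq is a prefix of a word of L(t), or w ∈ L(t) and q ∈ Fst(t).

For a letter, take the letter. For a counter with lower bound m, take the word constructed for the body, preceded by max(m−1,0) words of the body.

For a binary node, let x₁ be the last run of x, over tᵢ. Let w₁ be the word constructed for x₁ if tᵢ is transparent, and let w₁ = x₁ otherwise. Put w = w₁, except that we prepend a word of L(t₁) when t is a concatenation, i = 2 and t₁ is not nullable. Property 1 is immediate. For q ∈ Pos(tᵢ), property 2 follows from the choice of w₁ and (F1). Otherwise w₁ ∈ L(tᵢ), and q is a first position of the other operand. The first alternative then holds when t is a concatenation and i = 1, and the second holds in the other cases.

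Thus all continuations of x are continuations of one word w within L(t)L(t). By (F2) and determinism, they carry distinct letters. The empty prefix is covered by (F4). The second claim follows from properties 1 and 2. ∎

### 2.4 Simple, Loose and Narrow Nodes

A repeated node t with top ρ is *closed* if Fst(t) ⊆ Fol(ρ), and *open* otherwise. Nodes transparent in a closed node are closed. A counter is *light* if m < m′ and m ≤ λ.

**Definition 2.** A repeated node is *stiff* if it is transparent in some open node in which no light counter is transparent. Any other repeated node is *loose* if it is closed, and *narrow* if it is open. Unrepeated nodes and stiff nodes are *simple*.

Nodes transparent in a stiff node are stiff, and nodes transparent in a loose node are loose.

**Lemma 3.**

(a) If e is open, no word has two counts in C_e that are at most κ(e). In particular, open nodes and stiff nodes are not nullable.

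(b) A narrow node has capacity at most λ.

(c) Let t be stiff, let x₁,…,x_k ∈ L(t) have length at most λ, and let q ∈ Fst(t). If x₁⋯x_k q is a prefix of a product x′₁x′₂⋯ of words of L(t), then x′ᵢ = xᵢ for all i ≤ k. In particular, x₁⋯x_k has only one factorisation over L(t).

*Proof.* (a) Otherwise, by Lemma 1, some x has counts k and k+1 ≤ κ(e). Take K ≥ k+1 from (F2) and a nonempty y ∈ L(e). Then y^(K−k−1)x lies in L(ρ), and it stays there when any word of L(e) is appended. So e is closed. If e were nullable, y would have counts 1 and 2.

(b) Some light counter f = g^[m,m′] is transparent in the narrow node e, and m ≥ 1 by (a). Choose μ ≥ 1 with L(f)^μ ⊆ L(e), and a nonempty y ∈ L(g). Then y^(μm(m+1)) has counts m and m+1 for e. Hence κ(e) ≤ m ≤ λ.

(c) Consider the first index with xᵢ ≠ x′ᵢ. The shorter of the two words is followed, inside the longer, by a position of Fst(t). So it suffices to show that xq is not a prefix of a word of L(t) when x ∈ L(t), |x| ≤ λ and q ∈ Fst(t).

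We use induction on t. Letters are immediate. If t is binary and xq were such a prefix, the operand containing q would be transparent, hence stiff, and the part of x over that operand would contradict the induction hypothesis. If t is a counter, then m ≤ |x| ≤ λ. It is not light, so m = m′, and we apply (c) to its body with k = m. ∎

### 2.5 Blocks and Sites

For simple and loose nodes we define the following.

| Node t | Blocks | Units in a parse | In(t) |
|---|---|---|---|
| unrepeated | nonempty words of L(t) | iterations | Fol(t) |
| stiff | words of L(t) | iterations | Fol(t) ∖ Fst(t) |
| loose | nonempty words of L(t)⁺ | runs | Fst(t) ∪ Fol(t) |

Let E(t) be the set of letters carried by no position of In(t). An *exit word* is empty or starts with a letter of E(t). An *exit point* of w is a number p with 0 < p < |w| such that w[1,p] is a block and w[p+1] ∈ E(t).

**Lemma 4.**

(a) In any parse, the word following a unit of t is an exit word.

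(b) A prefix of a block has no exit point, except possibly points greater than λ when t is stiff. If t is loose, this remains true with words of M(t) in place of blocks, both here and in the definition of exit points.

*Proof.* (a) Suppose that p follows the unit and carries the same letter as q ∈ In(t). If t is unrepeated or loose, p lies outside t. If t is stiff, p lies outside t or in Fst(t). In all cases p ≠ q, so q ∉ Fol(t) by (F4). Hence t is loose and q ∈ Fst(t).

Let ρ be the top of t and τ its body. If p lies outside the current iteration of ρ, then q ∈ Fol(ρ) contradicts (F4). Otherwise, consider the lowest node occurrence containing both p and the preceding position. If it is a counter, then p ∈ Fst(τ). If it is a concatenation, its right operand is nullable and p ∈ Fol(τ). But q ∈ Fst(τ), and q follows an iteration of τ in some parse. Both cases contradict (F4).

(b) For simple t, use determinism and, if t is stiff, Lemma 3(c). For loose t, use Lemma 2. ∎

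The *class* I(x) of a block x is {1} if t is simple. If t is loose, it is C_t(x) when t is not nullable, and {min C_t(x)} otherwise. It is an interval within [1,|x|].

Next we define words π_j that add j to every count. A *seed* of a node is a nonempty word of its language that is not a product of two or more such words.

- Let t be loose and binary. Fix seeds y₁, y₂ of its operands, and a *side* i such that Fst(t) meets Pos(tᵢ). The *pad* π_j is the word that alternates the two seeds and ends with y₃₋ᵢ. It has j seeds for a union and 2j seeds for a concatenation. Put γ = y₁y₂ for a concatenation with i = 1, and γ = yᵢ otherwise.
- For a loose letter a, put π_j = a^j and γ = a.
- For a simple node, only π₀ = ε is used, and γ is a block of length at most ℓ.

Put Y_k = π_(k−1)γ. A word is *aligned* if its first letter is carried by a position of Fst(t), on side i when a side has been fixed. For loose t, (1) gives I(Y_k) = {k}. It also gives

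π_j x ∈ M(t) and C_t(π_j x) = j + C_t(x)  (2)

for aligned x ∈ M(t). Symmetrically, there are *right pads* π′_j with C_t(xπ′_j) = j + C_t(x). They alternate the seeds, starting on the side opposite to the end of x.

A string u is a *site* for t if, whenever ucz ∈ L and c is a letter of Fst(t), a unit of t starts right after u in every parse. A site for a loose node is also a site for every node transparent in it.

**Lemma 5.** Let u be a site for t, and let x be aligned.

(a) If x has no exit point, then in every parse of uπ_j xz the unit after u is π_j x′, where x′ is a block with prefix x.

(b) Let x be a block, with |x| ≤ λ if t is stiff, and let z be an exit word. Then that unit is π_j x, and

uπ_j xz ∈ L ⇔ uY_(j+k)z ∈ L for some k ∈ I(x).

*Proof.* (a) The unit is a block followed by an exit word. By Lemma 4(b), it extends beyond π_j. By (2), it is π_j x′ for a block x′. If x′ were a proper prefix of x, then x would have an exit point.

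(b) By Lemma 4(b), x has no exit point and x′ is not longer than x. The same argument applies to Y_(j+k). For simple t, substitute one block for the other. For loose t, a unit made of h iterations can be replaced by any word with count h. The count sets of the words Y_(j+k), for k ∈ I(x), have union C_t(π_j x). ∎

## 3 Inference of Deterministic Expressions with Counting

Algorithm 1 is the framework of the learner. Positive counterexamples form a sample S, whose words we call *examples*. From S we enumerate *frames*, which are guesses of how to test a subexpression by membership queries (Sect. 3.2). We build a grammar from all these guesses (Sect. 3.3) and repair it after each negative counterexample (Sect. 3.4).

Two things cannot be enumerated: the sets E(t), and the suffixes that make inner counters visible. The repair procedure learns both.

> **Algorithm 1.** *InfDREC*
> **Input:** n, ℓ and the two oracles. **Output:** a grammar G.
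> 1. Let S be empty, and let G derive no word.
> 2. While the equivalence query for G returns a word x:
>    - if x ∈ L, add x to S and rebuild G from S;
>    - otherwise, call *Repair*(G,x).
> 3. Return G.

### 3.1 Decomposing the Examples

This subsection belongs to the analysis only. Fix one parse for each word of L.

The *components* of a loose binary node are its operands. The components of a simple node are its highest proper descendants that are not narrow. A unit of such a node is a concatenation of units of its components, called its *parts*. The parts of a unit of a letter are single letters.

A *state* (α,q) consists of the first few parts α of a unit, possibly none, and the first position q of the next part. Two pairs (α,q) and (α′,q) are *equivalent* for e if:

- α and α′ are both empty or both nonempty;
- αq and α′q start on the same side, when e is loose and binary;
- for every w, αqw is a block exactly when α′qw is, and the classes then agree.

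The *type* of a state is its node together with its equivalence class.

**Lemma 6.** The words of L of length at most ℓ have states of only O(n²ℓ²) types.

*Proof.* Fix the node e, the position q and whether α is empty. We show that O(ℓ²) types remain.

For a loose letter, |α| determines the type. For a loose binary node, the type is determined by the first side and the interval that α contributes to (1). The ends of this interval lie in [0,ℓ] ∪ {∞}.

Let e be simple. If it is a letter, a binary node, or a counter with an unrepeated or loose body, there is only one type. If its body is stiff, Lemma 3(c) shows that α has the same number of iterations in every parse, and this number determines the type.

Finally, let the body of e be narrow. Then e and all the narrow counters above its components have m = m′, since otherwise their bodies would be closed. Each narrow concatenation has exactly one transparent operand, since it is not nullable and a light counter is transparent in it. Give each iteration of a repeated component f the weight 1/κ(f). By induction, each iteration of a narrow node g then has weight 1/κ(g).

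The weight of α is the same in all parses of all blocks αqw. For stiff components, this is Lemma 3(c). A loose component f has a narrow parent g. This parent is binary, since a counter and its body have the same first positions. A run of k iterations of f has k ≤ κ(f) = κ(g) and lies in L(g)^k, so Lemma 3(a) determines k.

In every parse, an iteration of the component containing q starts at q. For each counter above it, consider the number of completed iterations of its body. These numbers are the digits of the weight of α in a mixed-radix representation, after subtracting one iteration of the parent when the component is an unrepeated right operand. So they do not depend on the parse, and with q they determine all continuations w. By Lemma 3(b), there are at most λℓ digit vectors. ∎

Let P be the set of positions occurring in the examples. For a simple node f that meets P, put obj(f) = f. For a loose node f that meets P, let obj(f) be the lowest node containing P ∩ Pos(f). It is a letter, or a binary node both of whose operands meet P. It is transparent in f, because an operand omitted from an example must be nullable. In words over P, the nodes f and obj(f) have the same units. We call the nodes obj(f) *objects*.

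A word of L of length at most ℓ is *covered* if its positions lie in P and all types of its states occur in examples.

### 3.2 Constructing Frames

**Definition 3 (Frame).** A *frame* φ consists of words u and v, pads π_j, a word γ, a number N ≥ 1 and a *height* in [1,n]. It is labelled simple or loose, and simple frames have N = 1. The frame *recognises* w if uπ_j wv ∈ L for some j with 0 ≤ j < N.

A frame is *correct* for an object t if it has the label of t, its pads and γ are as in Sect. 2.5, u is a site for t, v is an exit word, uY_N v ∈ L, and the following hold.

- **(C1)** No proper suffix v′ of v is an exit word with uY_k v′ ∈ L for some k ≤ N + D + |v|.
- **(C2)** If uY_k z ∈ L for an exit word z, then min(k,B) ≤ N.

For simple frames only k = 1 is considered. By Lemma 5(b), a correct frame recognises an aligned block x exactly when min I(x) ≤ N, provided that |x| ≤ λ when t is stiff.

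For each letter d, a loose frame keeps a set Z(φ,d) of words starting with d. These sets are initially empty, and they stay empty for simple frames. Let I be an interval within [1,B], with I = {1} for simple frames. The *test* T(φ,I,d) is the set of words w satisfying the following.

- **(T1)** φ recognises w.
- **(T2)** φ recognises no nonempty prefix that is followed in w by d.
- **(T3)** For every z ∈ Z(φ,d), we have uwz ∈ L exactly when uY_k z ∈ L for some k ∈ I.

**Lemma 7.** Let φ be correct for t, and let d ∈ E(t).

(a) Let x be aligned, with j + |x| ≤ N + D if t is loose. In a parse of uπ_j xv, the unit after u does not extend into v. If such a parse exists and x has no exit point, then x is a block.

(b) Every recognised aligned block x with |x| ≤ λ belongs to T(φ,I(x),d).

(c) Let (α,q) and (α′,q) be equivalent, with αq an aligned prefix of a block and |α|,|α′| ≤ 2ℓ. Let c be the letter of q. Then uπ_j αcz ∈ L ⇔ uπ_j α′cz ∈ L, and αcw ∈ T(φ,I,d) ⇔ α′cw ∈ T(φ,I,d).

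*Proof.* (a) Suppose that the unit extends into v. Replace it by Y_k, where k = 1 for simple t, and k ≤ j + |x| + |v| for loose t by Lemma 5(b). This contradicts (C1). The second claim now follows from Lemma 5(a).

(b) A recognised prefix of x is a block by (a), so by Lemma 4(b) it is not followed by d. This gives (T2), and Lemma 5(b) gives (T3).

(c) By Lemma 5(a), the unit after u contains π_j αc. Replacing α by α′ preserves its class, which gives the first equivalence. As in (b), no prefix of α or α′ violates (T2). The second equivalence follows. ∎

The next two lemmas share a setting. The frame φ = (u,v,N,…) is correct for an object e that is not a letter, and its pads are written π^φ_j. The pair (α,q) is a state of e in an example, with αq aligned. The component containing q is f, and t = obj(f). We put u′ = uπ^φ_j α for some j < N. The symbols π, γ and Y refer to t.

**Lemma 8.**

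(a) The word u′ is a site for f and t. The unit of t after u′ lies within the unit of e after u.

(b) If a unit of t ends a unit of e in some parse, then E(e) ⊆ E(t).

(c) Let x be aligned for t and have no exit point, with |x| ≤ λ. If u′π_j′ xv ∈ L for some j′ ≤ B, then x is a block of t and E(e) ⊆ E(t).

*Proof.* (a) For every q′ ∈ Fst(f), the word αq′ is a prefix of a block of e. So the unit of e after u contains π^φ_j αq′, by Lemma 5(a), and has this marking, by determinism or Lemma 2. A unit of f starts at q′. Indeed, either the unit of e starts there, or the previous position lies outside f, or f is stiff and Lemma 3(c) applies. If t ≠ f, then t is transparent in the loose node f.

(b) We show In(t) ⊆ In(e). By (F1), Fol(t) ⊆ Fol(e). If t is loose, then either e is loose and Fst(t) ⊆ Fst(e), or e is the top of t and Fst(t) ⊆ Fol(e).

If e is stiff, we also need In(t) ∩ Fst(e) = ∅. For stiff t, this holds because Fst(e) ∩ Pos(t) ⊆ Fst(t). An unrepeated t that ends e is the right operand of a concatenation with a nonnullable left operand, so it has no position in Fst(e).

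(c) By Lemma 5(a), the unit of t contains π_j′ x. Since |απ_j′ x| ≤ ℓ + 2ℓB + λ ≤ D, Lemma 7(a) shows that the unit of e does not extend into v. So both units end with x, and (b) applies. ∎

If t is loose, its *inherited site* u₁ is u when e is loose, and uα when e is simple.

**Lemma 9 (Transfer).** Let t be loose, and let u′Y_k z ∈ L for an exit word z of t. There is a nonempty exit word z′ of t such that u₁Y_k z′ ∈ L and, for all k′,

u₁Y_k′ z′ ∈ L ⇒ u′Y_k′ z ∈ L.

The word z′ is obtained from z by inserting an alternating word of at most 2(N+ℓ) seeds of φ, possibly none. Its first letter is that of z or of such a seed.

*Proof.* If e is simple, then u′ = u₁ and we take z′ = z. Let e be loose, and fix a parse of u′Y_k z. Write z = z₁z₂, where π^φ_j αY_k z₁ is the unit of e after u. Then z₂ is an exit word of e.

The word Y_k is a run of t, and t is transparent in e. Hence Y_k′ z₁ ∈ M(e) for every k′. By (1),

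C_e(π^φ_j αY_k′ z₁) = A + C_e(Y_k′ z₁)

for a set A of nonnegative integers that does not depend on k′. Choose s ∈ A such that the count used by the parse lies in s + C_e(Y_k z₁). We can take s ≤ j + ℓ: choose min A if e is nullable, and note that A ⊆ [0,j+ℓ] otherwise.

Put z′ = z₁π′_s z₂, using the right pad of e. Then

C_e(Y_k′ z₁π′_s) = s + C_e(Y_k′ z₁) ⊆ C_e(π^φ_j αY_k′ z₁).

Substitution gives uY_k z′ ∈ L. The word Y_k remains a run of t there, so z′ is an exit word of t. It contains ⊣, so it is nonempty.

Conversely, take a parse of uY_k′ z′. Its unit of e after u and the word Y_k′ z₁π′_s both lie in M(e), and both are followed by exit words of e. They coincide by Lemma 4(b). The inclusion of counts allows us to substitute π^φ_j αY_k′ z₁ for this unit. ∎

**Candidate frames.** Let W be the set of factors of examples, including ε. For each u ∈ WW, each nonempty y ∈ W and each level g = 0,…,n−1, the learner stores one word of L of the form uyabz, if one exists. Here a,b ∈ W, and z is empty or a suffix of a word stored for u at level g−1. Stored words have length at most Λ. The candidates, at every height, are:

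- all simple frames with u,γ,v ∈ W;
- all loose frames with u ∈ WW, seeds y,y′ ∈ W, either shape of pad, γ ∈ {y,yy′} and N ≤ 227n²ℓ⁴, where v is a suffix of a word stored for u.

From now on, frames are candidates. An *entry* of a loose object t is a word u₀α of the following kind. The word u₀ is the site of a correct frame for the top e of t. The word α comes from a state (α,q) of e in an example, with q in the component f containing t.

**Lemma 10.** Every simple object has a correct frame. Every loose object has a correct frame for each entry and each admissible side. These frames exist at every height.

*Proof.* For simple t, take an example uγz in which γ is a unit. By substitution and determinism, a letter of Fst(t) after u is marked by its position in Fst(t). A unit starts there, by (F3) or Lemma 3(c), so u is a site. Let v be the shortest suffix of z that is an exit word with uγv ∈ L.

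Now let t be loose, with entry u = u₀α. This is a site by Lemma 8(a). Seeds can be chosen in W, because both operands of a binary t meet P. Call (k,v) *good* if v is an exit word and uY_k v ∈ L.

*Step 1: a first good pair.* Let g be transparent in f and lie h levels below it. We claim that, for each iteration y of g in an example, a word starting with uy is stored at level h.

For g = f, the example containing (α,q) has a unit αy′a of e, where y′ is an iteration of f. If v₀ is the suffix of the frame of e, then uyav₀ ∈ L.

For the induction step, y lies in an iteration y′ = bya of the parent of g. The language of the parent contains yab if the parent is a counter, and y if it is binary. In the word stored for uy′, an iteration of the parent starts after u. Replacing it by yab or y gives a word of the required form. This proves the claim.

Taking g = t and replacing the unit after u, we obtain a good pair (k,v), where k ≤ Λ and v is a suffix of a stored word.

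*Step 2: achieving (C2).* From any such good pair (k,v), with k now arbitrary, we obtain a good pair (k′,v′) such that v′ is a suffix of v, k′ ≤ k + λB + Λ, and (C2) holds with N = k′. Take a parse of uY_k v in which Y_k consists of k iterations. Consider the counters above t that lie within f, together with e if f is its body.

Suppose that, for one of them, the product of the upper bounds from it down to t is at least B. Let g be the lowest such counter. Its lower bound is at most ℓ, since it occurs in an example. Hence L(t)^K ⊆ L(g) for some K with B ≤ K ≤ ℓB. The iteration of g containing the end of Y_k starts after u. Replace it by K iterations of t. The unit after u now has between K and k + K + |v| iterations, and it is followed by a suffix of v. This gives the pair.

Otherwise κ(t) ≤ λB, because f is the body of e or has a narrow binary parent. So there is a largest k′ occurring in any good pair (k′,z). In a parse of uY_k′ z, no counter above the last iteration of t in Y_k′ has a further iteration of its body within the current unit of e. If one did, we could erase the nullable operands in between and replace that iteration by iterations of t, increasing k′. So only nullable operands follow within this unit, and αY_k′ ∈ L(e). Substituting this word for the unit of e in uY_k v gives the pair.

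*Step 3: achieving (C1).* Apply Step 2. If (C1) fails, pass to a violating pair, whose suffix is shorter, and apply Step 2 again. There are at most Λ + 1 rounds. The final count is at most Λ + (Λ+1)(D + λB + 2Λ) ≤ 227n²ℓ⁴. ∎

### 3.3 Constructing the Grammar

Only letters occurring in examples are used. The nonterminals are the tuples X = (φ,I,d,α,c), where α ∈ W and c,d are letters. The *meaning* of X is

H(X) = {w : w starts with c and αw ∈ T(φ,I,d)}.

The learner can decide this set by membership queries. Let X′ = (φ,I,d,α′,c′) range over the nonterminals with the same first three entries as X. The grammar contains all rules of the forms

X → c,  X → cX′,  X → [ψ,I₁,F],  X → [ψ,I₁,F]X′.

The first two are *letter rules*. In the others, the height of ψ is one more than that of φ, and F is initially a nonempty set of at most six letters. The bracket is a conjunction: it derives w₁ if (ψ,I₁,d₁,ε,c) derives w₁ for every d₁ ∈ F. Each rule has its own set F, which may grow.

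The start symbol is (φ₀,{1},⊢,ε,⊢). Here φ₀ is the simple frame of height 1 with u = v = ε, whose γ is the first example. This frame is correct for the root, and the meaning of the start symbol is L. Every rule shortens the word or increases the height, so derivability is decidable in polynomial time by dynamic programming.

**Definition 4 (Proper rule).** Let x₀ be a unit of an object e in a covered word. Let φ be a correct frame for e such that x₀ is aligned and recognised. Let d ∈ E(e), let I = I(x₀), and let x₁ be a part of x₀.

Choose a state (α,q) from an example that is equivalent to the state before x₁. Unless x₁ is the last part, choose such a state (α′,q′) for the state after x₁. Let c and c′ be the letters of q and q′. We consider rules for X = (φ,I,d,α,c), which end with X′ exactly when x₁ is not the last part.

If e is a letter, the corresponding letter rule is *proper*. Otherwise, let t be the object of x₁. The bracket rule is *proper* if the following hold.

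- The frame ψ is correct for t, and x₁ is aligned for it. If t is loose, ψ has the inherited site.
- I₁ = I(x₁).
- Initially, F is the intersection of E(t) with the set consisting of ⊢, d, c′, and the first letters of the suffix v and the seeds of φ, where these exist.

Note that ⊢ ∈ E(t) for every t.

**Lemma 11.** Suppose that all proper rules are present and satisfy F ⊆ E(t). Then the grammar derives every covered word.

*Proof.* Take x₀, φ and d as in Definition 4. Assume that the height of φ is at most one more than the depth of e, and that its site is an entry if e is loose. We show that (φ,I(x₀),d,ε,c) derives x₀, where c is its first letter, by induction from the leaves upwards.

Use one proper rule for each part x₁. Lemma 10 supplies ψ, since inherited sites are entries. It remains to check that ψ recognises x₁, for then the induction hypothesis applies to every conjunct.

For simple t, this follows from Lemma 5(b). Let t be loose. Since φ recognises x₀, Lemma 7(c) gives uπ^φ_j αx₁z ∈ L for some j < N, where z is the rest of x₀ followed by v. This z is an exit word of t, by Lemma 4(a) or Lemma 8(b). Lemmas 5(b) and 9 give u₁Y_k z′ ∈ L for some k ∈ I(x₁) and some exit word z′. As k ≤ ℓ ≤ B, condition (C2) for ψ shows that x₁ is recognised. Applying the claim to the root finishes the proof. ∎

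### 3.4 Repairing the Grammar

Let x ∉ L be derived. Starting from the start symbol, descend in its derivation as long as some premise derives a word outside its meaning. We reach a rule application that derives w ∉ H(X), although all its premises respect their meanings.

For a bracket rule, write w = w₁w₂, where the bracket derives w₁ and w₂ is empty if X′ is absent. Let u, v, N belong to φ, and let u₁, v₁, N₁, π, γ, Y belong to ψ. We need four definitions.

*Suffixes.* The set R consists of v, the words of Z(φ,d), the words w₂z for z ∈ Z(φ,d), and the words w′v for prefixes w′ of w₂. A word z *separates* two intervals at a word ū if exactly one of the intervals contains a k with ūY_k z ∈ L.

*The limit.* Let p₀ be the least p with 0 < p < |w₁| such that φ recognises αw₁[1,p] and w₁[p+1] = d. If there is none, put p₀ = |w₁|.

*Probes.* A *probe* of length p is a membership query ūπ_j w₁[1,p]z of one of two kinds:

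- ū = u₁ and j < N₁, where z is v₁ or a word of Z(ψ,d₁) for some d₁ ∈ F;
- ū = uπ^φ_h α with h < N, j = 0 and z ∈ R.

*Replaceable points.* A number p with 0 < p < p₀ is *replaceable* if ψ recognises w₁[1,p] and there is an interval J ⊆ [0,λp] with the following property. Every probe of length p′ > p has a positive answer exactly when

ūπ_(j+j′) γ w₁[p+1,p′] z ∈ L for some j′ ∈ J.  (3)

If ψ is simple, we require J = {0}.

> **Algorithm 2.** *Repair*
> **Input:** the grammar G and a derived word x ∉ L.
> 1. Find a faulty rule application as above. If the rule is a letter rule, delete it and return.
> 2. If ψ is loose, consider every nonempty z′ obtained from a word of R by inserting an alternating word of at most 2(N+ℓ) seeds of φ, possibly none. Let d′ be its first letter. If some such z′ separates at u₁ two intervals within [1,B] that no word of Z(ψ,d′) separates at u₁, add z′ to Z(ψ,d′) and return.
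> 3. If there is a replaceable point, take the largest one, p, add w₁[p+1] to F, and return.
> 4. Delete the rule.

A letter added in step 3 is new, because w₁ satisfies (T2) for every letter already in F.

**Lemma 12.** *Repair* never deletes a proper rule, and it adds only letters of E(t) to the set F of a proper rule.

*Proof.* Suppose that the selected rule is proper, with the notation of Definition 4. By induction over the calls, F ⊆ E(t). Put T = T(φ,I,d). We have αw₁w₂ ∉ T. On the other hand,

αx₁w₂ ∈ T.  (4)

If x₁ is the last part, then αx₁ is a block of class I, so it is recognised and Lemma 7(b) applies. Otherwise (αx₁,q′) is equivalent to (α′,q′) and α′w₂ ∈ T, so Lemma 7(c) applies. For a letter rule, w₁ = x₁, so a proper letter rule is never selected.

Consider a bracket rule for which step 2 adds nothing. Assume, for a contradiction, that there is no replaceable point, or that the letter after the largest one is not in E(t). In the first case, put p = 0, J = {0} and x̂ = w₁. In the second, take that point p with its interval J, and put x̂ = γw₁[p+1,|w₁|]. For p′ > p, let x̂(p′) be the prefix of x̂ that ends at letter p′ of w₁.

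The word x̂ is aligned and has length at most λ. A probe of length p′ > p is positive exactly when ūπ_(j+j′) x̂(p′)z ∈ L for some j′ ∈ J. Every ū used in a probe is a site for t, by the correctness of ψ and Lemma 8(a).

*Claim 1. If p < p′ < |w₁|, x̂(p′) is a block and w₁[p′+1] ∈ E(t), then ψ recognises w₁[1,p′].*

Since ψ recognises w₁, we have u₁π_(j+j′) x̂v₁ ∈ L for some j < N₁ and j′ ∈ J. By Lemma 5(b), there is a k ∈ I(x̂(p′)) such that u₁Y_(j+j′+k) followed by some exit word lies in L. As j′ + k ≤ λp + λ ≤ B, condition (C2) gives j′ + k ≤ N₁. By Lemma 5(b) again, the probe of length p′ with suffix v₁ and pad index N₁ − j′ − k is positive.

*Claim 2. The word x̂(p₀) has no exit point.*

If p > 0, there is none inside γ, by Lemma 4(b), and none at its end, by assumption. So an exit point would correspond to some p′ with p < p′ < p₀. By Lemma 5(b), the interval

J′ = J + I(x̂(p′)) − 1 ⊆ [0,λp′]

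satisfies (3) at p′. By Claim 1, p′ is replaceable, which contradicts the choice of p.

*Case 1: p₀ < |w₁|.* Since φ recognises αw₁[1,p₀], some word uπ^φ_h απ_j′ x̂(p₀)v lies in L. By Claim 2 and Lemma 8(c), x̂(p₀) is a block and E(e) ⊆ E(t). Thus d ∈ E(t), and so d ∈ F. By Claim 1, ψ recognises w₁[1,p₀], which is followed by d. This contradicts (T2) for the conjunct with letter d.

*Case 2: p₀ = |w₁|.* The word x̂ has no exit point and ψ recognises w₁, so x̂ is a block by Lemma 7(a). Put I′ = J + I(x̂) ⊆ [1,B]. By Lemma 5(b), every probe of length |w₁| with j = 0 and an exit word z satisfies

ūw₁z ∈ L ⇔ ūY_k z ∈ L for some k ∈ I′.  (5)

Compare αw₁w₂ ∉ T with (4). No prefix ending inside α, at its end, or strictly inside w₁ violates (T2). Hence there are u′ = uπ^φ_h α and z ∈ R such that exactly one of u′w₁z and u′x₁z lies in L. Moreover, z starts with w₂'s first letter c′, or z = v, or w₂ is empty and z ∈ Z(φ,d).

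In each case z is an exit word of t.

- The letter c′ is in E(t) by Lemma 4(a).
- If w₂ is empty, then E(e) ⊆ E(t) by Lemma 8(b), and z is an exit word of e.
- If z = v, the same inclusion follows from Lemma 8(c), applied to x₁ or x̂ according to which answer is positive.

By (5) and Lemma 5(b), z separates I′ and I₁ at u′. This is impossible for simple t, where both intervals are {1}. For loose t, Lemma 9 gives a word z′ that separates them at u₁ and is among the words considered in step 2. Its first letter d′ is in E(t), and it is one of the letters listed in Definition 4. So d′ ∈ F.

Step 2 added nothing, so some z″ ∈ Z(ψ,d′) already separates I′ and I₁ at u₁. But the answer to u₁w₁z″ agrees with I₁ by (T3), and with I′ by (5). This is a contradiction.

Hence step 3 applies and adds a letter of E(t). ∎

**Theorem 1.** Let r be a deterministic regular expression with counting that has at most n nodes. Given n, ℓ, membership queries for L(r), and equivalence queries on the words of length at most ℓ, *InfDREC* runs in time polynomial in n and ℓ. It returns a conjunctive grammar that agrees with r on all these words. The polynomial does not depend on the alphabet or on the values and nesting of the counters.

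*Proof.* By Lemmas 11 and 12, the current grammar derives every covered word. So each positive counterexample contributes a new position or a new type. By Lemma 6, there are O(n²ℓ²) such counterexamples.

Thus W has polynomial size, and the examples contain at most n letters. Every frame, nonterminal and initial rule is specified by a constant number of choices from sets of polynomial size. So rebuilding the grammar takes polynomial time.

Between two rebuildings, each call of *Repair* deletes a rule, enlarges a set F, or enlarges a set Z(ψ,d′). A set F has at most n letters. A set Z(ψ,d′) has at most B⁴ words, since each of them separates a new pair of intervals. The number of calls is therefore polynomial.

A word added at height h+1 comes from the suffix v or from a stored suffix of a frame of height h. It is longer by at most ℓ + 2ℓ(N+ℓ). There are n heights, so all these words have polynomial length. Each call of *Repair* thus makes polynomially many queries of polynomial length and runs in polynomial time. The algorithm stops only when the teacher has no counterexample. ∎

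Angluin's simulation of equivalence queries by random examples [1,2] gives the following consequence.

**Corollary 1.** Deterministic regular expressions with counting are improperly PAC learnable with membership queries. For every distribution on the words of length at most ℓ, error η and confidence 1−ζ are achieved in time polynomial in n, ℓ, 1/η and log(1/ζ).

## 4 Discussion

### 4.1 Comparison with Automata Learning

Put r₁ = a₁^[1,2] and rᵢ = (aᵢ rᵢ₋₁?)^[1,2]. The expression r_g is single-occurrence and has O(g) nodes. Consider the 2^g words that list a_g,…,a₁ in this order, each once or twice. Appending aᵢ to such a word gives a word of L(r_g) exactly when aᵢ was listed once. So every DFA that agrees with r_g up to length 2g+1 has at least 2^g states. Any learner that outputs a DFA needs exponential time here, whereas Theorem 1 gives polynomial time.

### 4.2 The Role of the Assumptions

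Some dependence on word length is unavoidable, since a^[1,m] and a⁺ agree up to length m.

Determinism cannot be dropped under standard assumptions. Attias et al. [3, Theorem 5.1] show that regular expressions are not PAC learnable in polynomial time with membership queries, assuming nonuniform one-way functions and local pseudorandom generators of polynomial stretch.

Membership queries are also needed, already for the RCsores of [18], unless DNF is learnable.

**Theorem 2.** If RCsores over unbounded alphabets are PAC learnable in polynomial time from labelled random examples, with any polynomially evaluable hypotheses, then so are DNF formulas.

*Proof.* By complementation, it suffices to learn a CNF with nonempty clauses K₁,…,K_g over ν variables. Take a letter z_(i,l) for each clause index i and each of the 2ν literals l. Encode an assignment by listing these letters in order of i, and then of l. Write z_(i,l) once if l is true and twice if it is false. The encoding depends only on g and ν.

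Let f_(i,l) be z_(i,l) if l ∈ Kᵢ, and z_(i,l)^[1,2] otherwise. Let eᵢ be the union of the f_(i,l) over all l, under a counter with bounds [1, 2ν + |Kᵢ| − 1]. The least number of iterations for the i-th segment is 2ν plus the number of false literals in Kᵢ. So eᵢ accepts that segment exactly when Kᵢ is satisfied.

The expression e₁⋯e_g has polynomial size and is single-occurrence. It has no directly nested counters, no optional subexpressions and no concatenation under a counter. Hence it is an RCsore, and a learner for it predicts the CNF. ∎

DNF formulas are not PAC learnable in polynomial time under the random K-SAT assumption of Daniely and Shalev-Shwartz [8].

## 5 Conclusion

We gave a polynomial query algorithm that learns every deterministic regular expression with counting on words up to a given length. With access to a validator, the syntactic restrictions of earlier inference algorithms are thus not needed for polynomial learnability. Without one, learning even RCsores from random examples is as hard as learning DNF.

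The result is a complexity bound: the polynomial has high degree, and we report no experiments. The output is a grammar, and it is not guaranteed to be correct beyond the length bound. It remains open whether a small deterministic expression can be returned instead, and whether interleaving can be added.
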